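\documentclass[runningheads,a4paper]{llncs}

\usepackage{amssymb}
\usepackage{amsmath}

\providecommand{\keywords}[1]{\par\addvspace\baselineskip
\noindent\keywordname\enspace\ignorespaces#1}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PRC}{\hat{Q}}
\newcommand{\Radc}{\hat{R}}
\newcommand{\E}{\mathop{\mathbb{E}}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\fa}{\bar{f}}
\newcommand{\sgn}{\mathrm{sgn}}

\begin{document}

\mainmatter

\title{Permutational Rademacher Complexity\\ by Averaging Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subtitle{Short Proofs of the Symmetrization and Comparison Theorems}
\titlerunning{Permutational Rademacher Complexity by Averaging Weights}
\institute{}

\maketitle

\begin{abstract}
In transductive learning a finite population is split at random into a
training set and a test set. Tolstikhin, Zhivotovskiy, and Blanchard showed
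that, for sets of equal size, the expected uniform deviation between the two
is equivalent within a factor of two to the expected \emph{Permutational
Rademacher Complexity} (PRC). This paper gives a simpler proof. The three
terms of their inequality are the values of one symmetric convex function at
three explicit vectors, and each vector is obtained from the previous one by
averaging coordinates. The same step proves their comparison of PRC with the
Rademacher complexity, without the combinatorial analysis of a coupling. Both
theorems are recovered with their original assumptions and constants.
\keywords{Transductive Learning, Rademacher Complexity, Symmetrization,
Sampling Without Replacement, Majorization}
\end{abstract}

\section{Introduction}
Symmetrization is the step of statistical learning theory that replaces an
unobservable deviation by a quantity which can be estimated from the data. In
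the distribution-free setting of \emph{transductive learning}
\cite[Chap.~8]{Vap98}, the deviation is between $m$ training points, drawn
without replacement from a fixed population, and the $u$ points left over for
testing. The training points are then dependent, so the usual argument with
independent signs does not apply directly.

{\bf Previous work.}
El-Yaniv and Pechyony \cite{EP09} bounded the expected deviation by a
transductive Rademacher complexity plus an additive term. Tolstikhin,
Zhivotovskiy, and Blanchard \cite{TZB15} introduced the \emph{permutational
Rademacher complexity} (PRC). Their main result \cite[Theorem 2]{TZB15} is a
two-sided symmetrization inequality for $m=u$ with no additive terms. Its
proof applies Jensen's inequality to two different constructions: subsamples
of the training and test sets for the upper bound, and a random completion of
two small samples to a partition for the lower bound. They also compare PRC
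with the Rademacher complexity \cite[Theorem 3]{TZB15}. That proof is
considerably longer. It couples independent signs with a nearest balanced sign
vector, and computes a conditional expectation by counting preimages in three
cases and summing ratios of binomial coefficients. We know of no simpler
published proof of either theorem.

The tool we use is classical. Symmetric convex functions are monotone for
majorization \cite{MOA11}, a principle which Marshall and Proschan \cite{MP65}
applied to weighted exchangeable variables. We need only its easiest case,
which we prove. For i.i.d.\ data, comparisons in expectation for exchangeable
weights appear in \cite{F07} and \cite{ABR10}; see \cite[Sect.~2]{MS26} for a
recent account, which also represents such weights as a randomly permuted
sorted vector. Our argument for the additive part of the comparison theorem
follows an idea of Bartlett and Mendelson \cite[Lemma 3]{BM02}: condition on
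the sum of the signs and use a Lipschitz bound.

{\bf Summary of our results.}
We prove both theorems of \cite{TZB15} by working with the weights given to
the points instead of with random subsets. Replacing several weights by their
mean cannot increase the expected supremum (Lemma~\ref{lemma:average}), and
the symmetrization inequality (Theorem~\ref{thm:sym}) is just this fact. For
example, when $m=u=4$ the proof reads
\[
\tfrac12(1,1,0,0,0,0,-1,-1)
\;\to\;
\tfrac14(1,1,1,1,-1,-1,-1,-1)
\;\to\;
\tfrac14(1,1,0,0,0,0,-1,-1),
\]
where we average first over each half and then over the middle four
coordinates. The multiplicative bound of the comparison theorem
(Theorem~\ref{thm:comp}) comes from averaging over each half of a sorted
vector of signs. The proofs rely on none of the results cited above.

\section{Notations}
Throughout, $F$ is a nonempty class of real functions on a space $\Z$. As in
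\cite{TZB15}, $\Z_d$ stands for a subset of $\Z$ with $d$ elements, and
$\fa(A)$ for the mean of $f$ over a finite set $A$. All random objects take
finitely many values, so measurability plays no role. Suprema and their
expectations may equal $+\infty$. Inside a vector, $x^{[j]}$ means the number
$x$ repeated $j$ times. We write $x_\pm=\max(\pm x,0)$.

\begin{definition}[Conditional Rademacher complexity]
For a set $\Z_m=\{z_1,\dots,z_m\}$ and independent uniform signs
$\epsilon_1,\dots,\epsilon_m\in\{-1,+1\}$, put
\[
\Radc_m(F,\Z_m)=\frac{2}{m}\E\sup_{f\in F}\sum_{i=1}^m\epsilon_i f(z_i).
\]
\end{definition}

\begin{definition}[Permutational Rademacher complexity \cite{TZB15}]
For a set $\Z_m$ and $1\le n\le m-1$, let $\Z_n$ be a uniformly random
$n$-element subset of $\Z_m$, and put
\[
\PRC_{m,n}(F,\Z_m)
=\E_{\Z_n}\sup_{f\in F}\bigl(\fa(\Z_m\setminus\Z_n)-\fa(\Z_n)\bigr).
\]
\end{definition}

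Both will be expressed through the following function.

\begin{definition}[Weighted supremum]
\label{def:phi}
Let $Z_1,\dots,Z_d$ be the points of a fixed set $\Z_d$, listed in uniformly
random order. For $\vec a\in\R^d$ put
\[
\Phi(\vec a)=\E\sup_{f\in F}\sum_{i=1}^d a_i f(Z_i).
\]
\end{definition}
Being an average of suprema of linear functions, $\Phi$ is convex, vanishes at
$\vec 0$, and satisfies $\Phi(\lambda\vec a)=\lambda\Phi(\vec a)$ for
$\lambda>0$. Since the order of the points is uniform, $\Phi$ is also
\emph{symmetric}: permuting the coordinates of $\vec a$ does not change it.

\section{Symmetrization and Comparison Results}
The first statement is the main theorem of \cite{TZB15}.

\begin{theorem}[{\cite[Theorem 2]{TZB15}}]
\label{thm:sym}
Let $m=u$ be even and $N=m+u$. Let $\Z_m$ be a uniformly random $m$-element
subset of a fixed set $\Z_N$, and let $\Z_u=\Z_N\setminus\Z_m$. For every
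$n\in\{1,\dots,m-1\}$,
\[
\frac12\E_{\Z_m}\left[\PRC_{m,m/2}(F,\Z_m)\right]
\le
\E_{\Z_m}\sup_{f\in F}\bigl(\fa(\Z_u)-\fa(\Z_m)\bigr)
\le
\E_{\Z_m}\left[\PRC_{m,n}(F,\Z_m)\right].
\]
The same is true with absolute values inside all the suprema.
\end{theorem}
\begin{proof}
See Sect.~\ref{sect:proof-sym}.
\end{proof}
No boundedness is assumed. The risk bounds of \cite[Sect.~4]{TZB15} are
obtained by combining the upper bound with a concentration inequality, a step
which we do not revisit. Our proof also shows that the constants $1/2$ and $1$
are optimal (Remark~\ref{rem:sharp}), and it extends to $m\ne u$
(Remark~\ref{rem:unequal}).

The second statement relates balanced signs to independent ones.

\begin{theorem}[{\cite[Theorem 3]{TZB15}}]
\label{thm:comp}
For every set $\Z_m$ with $m$ even,
\begin{equation}
\label{eq:mult}
\PRC_{m,m/2}(F,\Z_m)\le
\left(1+\frac{2}{\sqrt{2\pi m}-2}\right)\Radc_m(F,\Z_m).
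\end{equation}
If in addition $|f|\le B$ for all $f\in F$, then
\begin{equation}
\label{eq:add}
\left|\PRC_{m,m/2}(F,\Z_m)-\Radc_m(F,\Z_m)\right|\le\frac{2B}{\sqrt m}.
\end{equation}
The same is true with absolute values inside all the suprema.
\end{theorem}
\begin{proof}
See Sect.~\ref{sect:proof-comp}.
\end{proof}
The only quantity that has to be computed in this proof is the mean distance
of a simple random walk from the origin.

\section{Full Proofs}
The versions with absolute values follow on replacing $F$ by $F\cup(-F)$, so
we treat only the versions without them.

\subsection{Proof of Theorem \ref{thm:sym}}
\label{sect:proof-sym}
To \emph{average} a block of coordinates of a vector means to replace each of
them by their arithmetic mean.

\begin{lemma}[Averaging]
\label{lemma:average}
Averaging a block of coordinates does not increase $\Phi$.
\end{lemma}
\begin{proof}
The new vector is the mean of the vectors obtained from the old one by
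shifting the block cyclically. By symmetry $\Phi$ takes the same value at all
of them, and by convexity its value at their mean is no larger.
\qed
\end{proof}

\begin{proof}[of Theorem \ref{thm:sym}]
Define $\Phi$ using the set $\Z_N$, let $k=m-n$, and put
\[
\vec w=\Bigl(\bigl(\tfrac1m\bigr)^{[m]},\,\bigl(-\tfrac1m\bigr)^{[m]}\Bigr),
\qquad
\vec v_n=\Bigl(\bigl(\tfrac1k\bigr)^{[k]},\,0^{[m]},\,
\bigl(-\tfrac1n\bigr)^{[n]}\Bigr).
\]
The middle term of the theorem is $\Phi(\vec w)$. The points to which
$\vec v_n$ gives nonzero weight form a uniform $m$-element subset of $\Z_N$,
and those with negative weight form a uniform $n$-element subset of it. Hence
$\Phi(\vec v_n)=\E\bigl[\PRC_{m,n}(F,\Z_m)\bigr]$.

The two halves of $\vec v_n$ have sums $1$ and $-1$, so averaging each half
gives $\vec w$. The middle $m$ coordinates of $\vec w$ have sum $0$, so
averaging them gives $\frac12\vec v_{m/2}$. By Lemma~\ref{lemma:average},
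\[
\tfrac12\Phi(\vec v_{m/2})\le\Phi(\vec w)\le\Phi(\vec v_n),
\]
which is the theorem.
\qed
\end{proof}

\begin{remark}
\label{rem:sharp}
Both bounds are attained for every even $m$. If $F$ consists of the indicators
of the single points of $\Z_N$, then $\Phi(\vec a)=\max_i a_i$, and both sides
of the lower bound equal $1/m$. If $F$ consists of the indicators of all
subsets, then $\Phi(\vec a)=\sum_i(a_i)_+$, and both sides of the upper bound
equal $1$.
\end{remark}

\begin{remark}
\label{rem:unequal}
An extension to $m\neq u$ is announced, but not stated, in \cite{TZB15}. For
arbitrary $m$ and $u$, take $\vec w=\bigl((1/u)^{[u]},(-1/m)^{[m]}\bigr)$ and
give $\vec v_n$ a block of $u$ zeros instead of $m$. Averaging the first $u$
and the last $m$ coordinates of $\vec v_n$ proves the upper bound whenever
$m-n\le u$. If $n=m^2/N$ is an integer, then $k/u=n/m=m/N$, and averaging
coordinates $k+1,\dots,k+u$ of $\vec w$ gives $\frac mN\vec v_n$. This yields
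the lower bound $\frac mN\E\bigl[\PRC_{m,n}(F,\Z_m)\bigr]$ for that $n$.
\end{remark}

\subsection{Proof of Theorem \ref{thm:comp}}
\label{sect:proof-comp}
Let $m=2n$, $S=\epsilon_1+\dots+\epsilon_m$, and $\rho=\E|S|/m$. The following
estimate is standard, and we prove it for completeness.

\begin{lemma}
\label{lemma:walk}
We have $\rho=\Prob\{S=0\}\le\sqrt{2/(\pi m)}<1$.
\end{lemma}
\begin{proof}
Write $|S|=\sum_i\epsilon_i\,\sgn(S)$, where $\sgn(0)=0$. The $m$ terms have
the same mean, and $T=S-\epsilon_1$ is odd and independent of $\epsilon_1$, so
\[
\rho=\tfrac12\E\bigl[\sgn(T+1)-\sgn(T-1)\bigr]
=\tfrac12\Prob\{|T|=1\}=\Prob\{S=0\}.
\]
Next, $S$ is even and $\E e^{itS}=\cos^m t$. Since
$0\le\cos t\le e^{-t^2/2}$ for $|t|\le\pi/2$,
\[
\Prob\{S=0\}=\frac1\pi\int_{-\pi/2}^{\pi/2}\cos^m t\,dt
\le\frac1\pi\int_{\R}e^{-mt^2/2}\,dt=\sqrt{\frac{2}{\pi m}},
\]
as claimed.
\qed
\end{proof}

\begin{proof}[of Theorem \ref{thm:comp}]
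Define $\Phi$ using the set $\Z_m$, and abbreviate the two complexities to
$\PRC$ and $\Radc$. Let $\vec e=\bigl(1^{[n]},(-1)^{[n]}\bigr)$, and let
$\vec\epsilon^*$ be the vector $\vec\epsilon=(\epsilon_1,\dots,\epsilon_m)$
sorted in decreasing order. As $\Radc$ does not depend on the order of the
points and $\Phi$ is symmetric,
\[
n\PRC=\Phi(\vec e),\qquad
n\Radc=\E\Phi(\vec\epsilon)=\E\Phi(\vec\epsilon^*).
\]
The vector $\vec\epsilon^*$ has $n+S/2$ plus signs. It therefore differs from
$\vec e$ in $|S|/2$ places, all in the first half if $S<0$ and all in the
second half if $S>0$. So its halves have means $1-S_-/n$ and $-1+S_+/n$. Since
$S$ is symmetric, $\E S_-=\E S_+=n\rho$. Lemma~\ref{lemma:average} and
Jensen's inequality now give
\begin{equation}
\label{eq:exact-mult}
n\Radc\ge
\E\Phi\Bigl(\bigl(1-\tfrac{S_-}{n}\bigr)^{[n]},\,
\bigl(-1+\tfrac{S_+}{n}\bigr)^{[n]}\Bigr)
\ge\Phi\bigl((1-\rho)\vec e\bigr)=(1-\rho)\,n\PRC.
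\end{equation}
Averaging all the coordinates of $\vec e$ shows that $\PRC\ge0$, and hence
$\Radc\ge0$. By Lemma~\ref{lemma:walk},
$(1-\rho)^{-1}\le1+2/(\sqrt{2\pi m}-2)$, and \eqref{eq:mult} follows.

If $|f|\le B$ for all $f\in F$, then
$|\Phi(\vec a)-\Phi(\vec b)|\le B\|\vec a-\vec b\|_1$ by
Definition~\ref{def:phi}. As $\|\vec\epsilon^*-\vec e\|_1=|S|$, we obtain
\begin{equation}
\label{eq:exact-add}
|\PRC-\Radc|\le\frac Bn\E|S|=2B\rho,
\end{equation}
and \eqref{eq:add} follows from $\rho\le1/\sqrt m$.
\qed
\end{proof}

\begin{remark}
The constant $\rho=2^{-m}\binom{m}{m/2}$ in \eqref{eq:exact-mult} and
\eqref{eq:exact-add} is already implicit in \cite[Sect.~5.2]{TZB15}. The
factor $1-\rho$ is found there by the enumeration in \cite[Lemma 5]{TZB15},
which is what \eqref{eq:exact-mult} and Lemma~\ref{lemma:walk} replace.
\end{remark}

\begin{thebibliography}{9}

\bibitem{ABR10}
Arlot, S., Blanchard, G., Roquain, E.: Some nonasymptotic results on
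resampling in high dimension, I: Confidence regions. Ann. Statist. 38(1),
51--82 (2010)

\bibitem{BM02}
Bartlett, P.L., Mendelson, S.: Rademacher and Gaussian complexities: Risk
bounds and structural results. J. Mach. Learn. Res. 3, 463--482 (2002)

\bibitem{EP09}
El-Yaniv, R., Pechyony, D.: Transductive Rademacher complexity and its
applications. J. Artif. Intell. Res. 35, 193--234 (2009)

\bibitem{F07}
Fromont, M.: Model selection by bootstrap penalization for classification.
Mach. Learn. 66, 165--207 (2007)

\bibitem{MS26}
Maillard, G., Saumard, A.: Concentration of the bootstrap empirical process,
with applications to statistical inference. arXiv:2603.29415 (2026)

\bibitem{MOA11}
Marshall, A.W., Olkin, I., Arnold, B.C.: Inequalities: Theory of Majorization
and Its Applications, 2nd edn. Springer, New York (2011)

\bibitem{MP65}
Marshall, A.W., Proschan, F.: An inequality for convex functions involving
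majorization. J. Math. Anal. Appl. 12, 87--90 (1965)

\bibitem{TZB15}
Tolstikhin, I., Zhivotovskiy, N., Blanchard, G.: Permutational Rademacher
complexity: A new complexity measure for transductive learning. In:
Algorithmic Learning Theory (ALT 2015). Springer (2015). arXiv:1505.02910

\bibitem{Vap98}
Vapnik, V.: Statistical Learning Theory. Wiley, New York (1998)

\end{thebibliography}

\end{document}
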